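\documentclass[twoside,11pt,leqno]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[english]{babel}

\newcommand{\xx}{{\bf x}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\Jin}{J_{\rm inhom}}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\renewenvironment{proof}{\noindent{\bf Proof:} }{\hfill $\square$ \par\medskip}

\begin{document}

\thispagestyle{empty}
\begin{center}
{\Large \sc A short proof of the ratio formula\\[.05in]
for the inhomogeneous $J$--function}\\[.4in]
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\footnotesize
\noindent
{\bf Abstract}\\
Van Lieshout showed that the $J$-function of an intensity-reweighted moment
stationary point process is a ratio of two generating functionals. We prove
this by one direct computation, which needs neither the moments of the Palm
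distributions nor series indexed by partitions. The same computation yields
the representation by conditional intensities and the ratio-unbiasedness of
the minus sampling estimator.\\[0.1in]

\noindent
{\em Keywords \& Phrases:}
Campbell--Mecke formula, conditional intensity, generating functional,
intensity-reweighted moment stationarity, $J$-function, $n$-point correlation
function.

\noindent
{\em 2020 Mathematics Subject Classification:} 60G55, 60D05, 62M30.
}
\end{quote}

\section{Introduction}

A first question about a mapped point pattern is whether its points attract or
repel one another. For stationary point processes, the $J$-function of Van
Lieshout and Baddeley \cite{LiesBadd96} addresses it by dividing the
probability of empty space around a point of the process by that around a
fixed location. Empty space probabilities can be expanded in $n$-point
correlation functions \cite{Whit79}, and so can the $J$-function \cite{Lies06}.

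When the intensity varies, one may reweight the points, as Baddeley {\em et
al.\/} \cite{BaddetalK00} did for the $K$-function. Van Lieshout \cite{Lies11}
took the reweighted expansion as the definition of a statistic $\Jin$. Her main
theorem states that $\Jin$ is again a ratio, now of generating functionals.
Versions for space time processes \cite{CronLies15}, marked processes
\cite{CronLies16} and random measures \cite{Lies16} followed.

The proof in \cite{Lies11} has two stages, both of which return in
\cite{CronLies15,Lies16}. The first determines the reweighted moments of all
orders of the Palm distributions, in order to expand the numerator. The second
rewrites that expansion as a series of sums, over partitions, of products of
integrated correlation functions, factorises it, and sums one factor back to
the denominator.

Our aim is to show that neither intermediate result is required. We multiply
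$\Jin$ by the denominator and recognise the product as the mean of a single sum
over the points of the process. All expansions take place under the law of the
process itself, and Palm distributions enter only in the last equality, through
their definition. The elementary tools are not new. Multiplying out a product
over the points, testing in the Campbell--Mecke formula, singling out the block
of the origin and multiplying absolutely convergent series all occur in
\cite{Lies11}. The recursion (\ref{e:rec}) below is the classical one between
moments and cumulants, cf.\ \cite[Section~4.4]{Ruel69}, and sums of the kind we
arrive at serve as estimators in \cite{CronLies16,Lies11}.

The note is laid out as follows. Section~\ref{S:prelim} collects the
definitions. Section~\ref{S:J} contains the proof of the main theorem, followed
by the representation in terms of conditional intensities.
Section~\ref{S:estim} deals with estimation, and we end with a summary.
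Numbered results are quoted from the arXiv versions of the papers cited.

\section{Preliminaries and notation}
\label{S:prelim}

We regard a simple point process $X$ on $\R^d$ as a random locally finite set.
Its factorial moment measures are assumed to be locally finite, with symmetric
{\em product densities\/} $\rho^{(n)}$, and its {\em intensity function\/}
$\lambda = \rho^{(1)}$ to satisfy $\bar\lambda = \inf_x \lambda(x) > 0$. For
$\xx = (x_1, \dots, x_n)$, put
$g_n(\xx) = \rho^{(n)}(\xx) / \prod_i \lambda(x_i)$, with $g_0 = 1$. The
definition of $\rho^{(n)}$ then reads
\begin{equation}
\label{e:dens}
\EE\left[ {\sum}^{\neq}_{x_1, \dots, x_n \in X}
\frac{f(x_1, \dots, x_n)}{\lambda(x_1) \cdots \lambda(x_n)} \right]
= \int f(\xx) \, g_n(\xx) \, d\xx
\end{equation}
for measurable $f \geq 0$, the sum being over $n$-tuples of distinct points.

The {\em $n$-point correlation functions\/} $\xi_n$ are determined by
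$g_n(\xx) = \sum_\pi \prod_{D \in \pi} \xi_{|D|}(\xx_D)$, where $\pi$ runs
through the partitions of $\{1, \dots, n\}$ and $\xx_D = (x_i)_{i \in D}$.
A partition of $\{0, 1, \dots, n\}$ consists of a block $\{0\} \cup D$ and an
arbitrary partition of $D^c = \{1, \dots, n\} \setminus D$, so
\begin{equation}
\label{e:rec}
g_{n+1}(0, \xx) = \sum_{D \subseteq \{1, \dots, n\}}
\xi_{|D|+1}(0, \xx_D) \; g_{n-|D|}(\xx_{D^c}).
\end{equation}

The {\em reduced Palm distributions\/} $\PP^{!a}$, $a \in \R^d$, form a
probability kernel to the locally finite sets, defined by the Campbell--Mecke
formula \cite[Section~13.1]{DaleVere08}
\begin{equation}
\label{e:CM}
\EE\left[ \sum_{a \in X} f(a, X \setminus \{a\}) \right]
= \int \EE^{!a}\left[ f(a, X) \right] \lambda(a) \, da
\end{equation}
for measurable $f \geq 0$.

Finally, let $u: \R^d \to [0,1]$ be measurable with bounded support. The {\em
generating functionals\/} $G(1-u)$ and $G^{!a}(1-u)$ are the expectations,
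under $\PP$ and $\PP^{!a}$ respectively, of
\begin{equation}
\label{e:prod}
\prod_{x \in X} \left( 1 - u(x) \right) = \sum_{n=0}^\infty \frac{(-1)^n}{n!}
\, {\sum}^{\neq}_{x_1, \dots, x_n \in X} \, \prod_{i=1}^n u(x_i).
\end{equation}
This identity holds for any locally finite set, since it merely multiplies out
a finite product. Empty products and the term $n=0$ are equal to one.

\section{Inhomogeneous $J$-function}
\label{S:J}

Following \cite{Lies11}, we call $X$ {\em intensity-reweighted moment
stationary\/} if, in addition to the assumptions of Section~\ref{S:prelim},
$\xi_n(x_1 + a, \dots, x_n + a) = \xi_n(x_1, \dots, x_n)$ for all $n$, all
$\xx$ and almost all $a \in \R^d$. The null set may depend on $\xx$. Being
finite sums of products of correlation functions, the $g_n$ are invariant in
the same sense. We write $B(a,t)$ for the closed ball with centre $a$ and
radius $t$.

\begin{defn}
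\label{d:J}
For an intensity-reweighted moment stationary point process and $t \geq 0$,
put $J_0(t) = M_0(t) = 1$ and, for $n \geq 1$,
\[
J_n(t) = \int_{B(0,t)^n} \xi_{n+1}(0, \xx) \, d\xx, \qquad
M_n(t) = \int_{B(0,t)^n} g_n(\xx) \, d\xx .
\]
Let $T$ be the set of $t$ for which these integrals exist and both
$\sum_n \bar\lambda^n |J_n(t)| / n!$ and $\sum_n \bar\lambda^n M_n(t) / n!$
are finite. For $t \in T$,
\[
\Jin(t) = \sum_{n=0}^\infty \frac{(-\bar\lambda)^n}{n!} J_n(t).
\]
\end{defn}

The hypotheses of \cite[Theorem~1]{Lies11} are that
$\limsup_n ( \bar\lambda^n |J_n(t)| / n! )^{1/n} < 1$ and
$\limsup_n ( \bar\lambda^n M_n(t) / n! )^{1/n} < 1$. By the root test they
imply $t \in T$, so that theorem is contained in the following one.

\begin{thm}
\label{t:gfl}
Let $X$ be intensity-reweighted moment stationary and set
$u_t^a(x) = \bar\lambda \, 1\{ x \in B(a,t) \} / \lambda(x)$. Then, for almost
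all $a \in \R^d$,
\[
G^{!a}(1 - u_t^a) = \Jin(t) \, G(1 - u_t^0) \qquad \mbox{for all } t \in T.
\]
In particular, $\Jin(t) = G^{!a}(1 - u_t^a) / G(1 - u_t^0)$ whenever the
denominator is non-zero.
\end{thm}

\begin{proof}
Fix $t \in T$. By (\ref{e:prod}), (\ref{e:dens}) and Fubini's theorem,
$G(1 - u_t^0) = \sum_n (-\bar\lambda)^n M_n(t) / n!$. The integral of
(\ref{e:rec}) over $B(0,t)^n$ is $\sum_k \binom{n}{k} J_k(t) M_{n-k}(t)$. Hence
\[
c(t) := \Jin(t) \, G(1 - u_t^0) = \sum_{n=0}^\infty
\frac{(-\bar\lambda)^n}{n!} \int_{B(0,t)^n} g_{n+1}(0, \xx) \, d\xx ,
\]
a Cauchy product that converges absolutely because its factors do. For any
integrable Borel function $h \geq 0$ on $\R^d$, it follows that
\begin{align}
c(t) \int h(a) \, da
& = \sum_{n=0}^\infty \frac{(-\bar\lambda)^n}{n!}
    \int h(a) \int_{B(a,t)^n} g_{n+1}(a, \xx) \, d\xx \, da
&& \mbox{by invariance} \nonumber \\
& = \sum_{n=0}^\infty \frac{(-1)^n}{n!} \, \EE \Bigg[ \sum_{a \in X}
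    \frac{h(a)}{\lambda(a)}
    \sum^{\neq}_{x_1, \dots, x_n \in X \setminus \{a\}}
    \prod_{i=1}^n u_t^a(x_i) \Bigg]
&& \mbox{by (\ref{e:dens})} \nonumber \\
& = \EE \Bigg[ \sum_{a \in X} \frac{h(a)}{\lambda(a)}
    \prod_{x \in X \setminus \{a\}} \left( 1 - u_t^a(x) \right) \Bigg]
&& \mbox{by (\ref{e:prod})} \label{e:key} \\
& = \int h(a) \, G^{!a}(1 - u_t^a) \, da
&& \mbox{by (\ref{e:CM}).} \nonumber
\end{align}
In (\ref{e:key}), Fubini's theorem lets us sum over $n$ first, since the
preceding line stays finite when the signs $(-1)^n$ are dropped. As $h$ is
arbitrary, $G^{!a}(1 - u_t^a) = c(t)$ for almost all $a$.

It remains to choose one null set for all $t$. Since the balls are closed and
configurations are locally finite, $t \mapsto G^{!a}(1 - u_t^a)$ is right
continuous by bounded convergence. So is its integral over $a \in [0,1]^d$,
which equals $c(t)$ on $T$. It is therefore enough to discard the null sets
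belonging to a countable dense subset of $T$ and to the countably many points
of $T$ that are isolated from the right.
\end{proof}

Suppose next that $X$ has a {\em conditional intensity\/} $\lambda(a; X)$,
which means that the left hand side of (\ref{e:CM}) equals
$\int \EE[ f(a,X) \, \lambda(a;X) ] \, da$ for all measurable $f \geq 0$.
Changing the last line of the computation gives \cite[Theorem~2]{Lies11}
without any use of Palm distributions.

\begin{thm}
\label{t:ci}
Let $X$ be as in Theorem~\ref{t:gfl} and have a conditional intensity. Fix
$t \in T$ and write $W_a = \prod_{x \in X} (1 - u_t^a(x))$. Then, for almost
all $a \in \R^d$,
\[
\EE\left[ \frac{\lambda(a;X)}{\lambda(a)} \, W_a \right] = \Jin(t) \, \EE W_a .
\]
\end{thm}

\begin{proof}
The expectation (\ref{e:key}) is the integral of the left hand side against
$h$, so the left hand side equals $c(t)$ almost everywhere. By invariance and
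Fubini's theorem, almost every $a$ satisfies
$\int_{B(a,t)^n} g_n(\xx) \, d\xx = M_n(t)$ for all $n$. For such $a$,
(\ref{e:prod}) and (\ref{e:dens}) give $\EE W_a = G(1 - u_t^0)$.
\end{proof}

\section{Estimation}
\label{S:estim}

Let $X$ be observed in a compact window $W$, and suppose that
$W_{\ominus t} = \{ a : B(a,t) \subseteq W \}$ has positive volume. The minus
sampling estimator of $G^{!a}(1 - u_t^a)$ proposed in \cite{Lies11} is
$S_t / N_t$, where
\[
S_t = \sum_{a \in X \cap W_{\ominus t}} \;
\prod_{x \in X \setminus \{a\}} \left( 1 - u_t^a(x) \right), \qquad
N_t = \# \left( X \cap W_{\ominus t} \right).
\]
Its ratio-unbiasedness, part of \cite[Proposition~1]{Lies11}, is a special
case of (\ref{e:key}).

\begin{prop}
Let $X$ be as in Theorem~\ref{t:gfl} and $t \in T$. Then
$\EE S_t / \EE N_t = G^{!a}(1 - u_t^a)$ for almost all $a \in \R^d$.
\end{prop}

\begin{proof}
For $h(a) = \lambda(a) \, 1\{ a \in W_{\ominus t} \}$, equation (\ref{e:key})
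reads $c(t) \, \EE N_t = \EE S_t$.
\end{proof}

\section{Summary and extensions}

We obtained the generating functional representation of $\Jin$ from a single
identity, (\ref{e:key}), whose proof uses only the definitions, a Cauchy
product and Fubini's theorem. Compared to \cite{Lies11}, there is no formula
for the Palm moments to establish, no series over partitions to factorise and
sum back, and no convergence to assume provisionally. The representation by
conditional intensities and the ratio-unbiasedness, argued separately there,
were read off from the same identity. We also made explicit why the exceptional
set of centres $a$ can be chosen independently of $t$.

The shape of $B(0,t)$ mattered only for that last point. For any fixed bounded
Borel set $B$, the computation remains valid with $B$ and $a + B$ in the place
of $B(0,t)$ and $B(a,t)$. Taking for $B$ a cylinder in $\R^d \times \R$, one
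recovers the space time ratio formula of \cite[Theorem~1]{CronLies15} for each
pair of spatial and temporal ranges, with invariance understood as in
Section~\ref{S:J}.

\begin{thebibliography}{10}

\bibitem{BaddetalK00}
A.J. Baddeley, J. M{\o}ller and R. Waagepetersen.
Non- and semi-parametric estimation of interaction in inhomogeneous point
patterns. {\em Statistica Neerlandica}, 54:329--350, 2000.

\bibitem{CronLies15}
O. Cronie and M.N.M. van Lieshout.
A $J$-function for inhomogeneous spatio-temporal point processes.
{\em Scandinavian Journal of Statistics}, 42:562--579, 2015. arXiv:1311.6327.

\bibitem{CronLies16}
O. Cronie and M.N.M. van Lieshout.
Summary statistics for inhomogeneous marked point processes.
{\em Annals of the Institute of Statistical Mathematics}, 68:905--928, 2016.
arXiv:1407.3089.

\bibitem{DaleVere08}
D.J. Daley and D. Vere-Jones.
{\em An Introduction to the Theory of Point Processes, Volume II}, second
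edition. Springer, New York, 2008.

\bibitem{Lies06}
M.N.M. van Lieshout.
A $J$-function for marked point patterns.
{\em Annals of the Institute of Statistical Mathematics}, 58:235--259, 2006.

\bibitem{Lies11}
M.N.M. van Lieshout.
A $J$-function for inhomogeneous point processes.
{\em Statistica Neerlandica}, 65:183--201, 2011. arXiv:1008.4504.

\bibitem{Lies16}
M.N.M. van Lieshout.
Non-parametric indices of dependence between components for inhomogeneous
multivariate random measures and marked sets. arXiv:1604.02302, 2016.

\bibitem{LiesBadd96}
M.N.M. van Lieshout and A.J. Baddeley.
A nonparametric measure of spatial interaction in point patterns.
{\em Statistica Neerlandica}, 50:344--361, 1996.

\bibitem{Ruel69}
D. Ruelle.
{\em Statistical Mechanics: Rigorous Results}. Benjamin, New York, 1969.

\bibitem{Whit79}
S.D.M. White.
The hierarchy of correlation functions and its relation to other measures of
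galaxy clustering.
{\em Monthly Notices of the Royal Astronomical Society}, 186:145--154, 1979.

\end{thebibliography}

\end{document}
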